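# Distributionally Robust Stabilization with Bounded Inputs: An Exact Threshold and a Universal Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*— A bounded actuator can absorb only a limited amount of distributional ambiguity. We find this limit exactly for fully observed linear time-invariant systems with a compact input set and a time-invariant ambiguity set of bounded support. Global stabilization is possible if and only if no eigenvalue lies outside the unit circle and, along every nonzero undamped adjoint oscillation, the input outweighs the worst-case mean disturbance on time average. Arbitrary Jordan blocks are allowed. We construct one state feedback that uses no information about the disturbance and stabilizes the system for every ambiguity set that any policy can handle. If the spectral radius is one and none of finitely many explicit margins is zero, this feedback also attains the optimal growth order of the cost when stabilization is impossible, and the optimal tail exponent of the state when it is possible. Finally, suppose that the eigenvalues on the unit circle are roots of unity with Jordan blocks of equal size, and that they are excited by a disturbance with nondegenerate nested confidence sets. In this case we determine the order of the value function uniformly across the threshold.**

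## I. Introduction

A distributionally robust controller minimizes the expected cost under the least favorable disturbance distribution in an *ambiguity set*. Yang [1] developed a dynamic programming method for such problems, with compact input sets and the nested confidence sets of Wiesemann *et al.* [2]. The inventory example in [1] caps the order quantity, which raises a question that precedes optimization: how much ambiguity can a bounded actuator absorb? A finite-horizon computation does not answer it, and dynamic programming does not scale with the state dimension. Infinite-horizon theories such as [3], [4] impose no hard input bounds.

Without disturbances, a linear system can be globally stabilized by bounded inputs exactly when it is stabilizable and has no eigenvalue outside the unit circle [5]. With disturbances, sufficient conditions are known for small signals [6] and for restricted classes of sustained signals [7]. Mean-square boundedness has been established for Lyapunov stable systems [8], [9] and for Gaussian noise [10]. These results do not identify the largest tolerable adversarial bias. The sharp thresholds that we know of concern special dynamics. For the identity matrix they appear in approachability [11], queueing [12] and inventory theory [13]. For a chain of integrators whose disturbance enters with the input, one follows from the sigma-delta modulators of Daubechies and DeVore [14], whose design depends on the disturbance bound. A controller optimized for a nominal model can fall well short of the threshold. For example, the time-optimal law for the continuous-time double integrator tolerates disturbances only up to $(\sqrt5-1)/2$ times the input bound [15].

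This paper makes three contributions for linear time-invariant systems and time-invariant ambiguity sets of bounded support.

First, we give a necessary and sufficient condition for global stabilizability, including the boundary case (Theorem 1). Whenever the condition holds, stabilization is achieved by a single *universal* feedback that does not depend on the ambiguity set. Given a Jordan basis, evaluating this feedback requires solving one scalar monotone equation per block size and one linear minimization over the input set.

Second, for spectral radius one, we determine how fast the optimal cost grows when the condition fails and how light the tails of the state can be when it holds (Theorem 2). The upper and lower exponents agree unless a margin is exactly zero, and the universal feedback attains them.

Third, under the additional assumptions stated in the abstract, we find the order of the value function jointly in the horizon and the margin $\delta$ (Theorem 3). For Jordan blocks of size $k$, the optimal long-run size of the state is of order $\delta^{-(2k-1)}$. The case $k=1$ has the familiar scaling of Kingman's queueing bound [16].

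Our construction draws on three earlier ideas: greedy descent as in [11], [12], the implicit ellipsoidal Lyapunov functions of Korobov [17], and the averaging of support functions over oscillations used by Ovseevich and Fedorov [18]. We add a logarithmic stretching of the ellipsoids, which removes the need to know the margin, and a weighting of Jordan blocks by size, which produces the optimal exponents.

Section II formulates the problem. Section III presents the feedback and the main results. Sections IV and V contain the proofs, and Section VI treats inventory models.

We write $|\cdot|$ for the Euclidean norm, $\operatorname{spr}(A)$ for the spectral radius, and $h_K(z):=\max_{w\in K}z^\top w$ for the support function of a compact set $K$. Positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

## II. Problem Setup

### A. A Dynamic Game with Bounded Inputs

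Consider the system
$$x_{t+1}=Ax_t+Bu_t+Gw_t, \tag{1}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb U\subset\mathbb R^m$ and $w_t\in\mathbb R^l$. We use the game of [1]. Player I observes the state and chooses $u_t$ by a policy $\pi\in\Pi$, which may be randomized and history-dependent. Player II sees the history and $u_t$, and chooses the distribution $\mu_t\in\mathbb D$ of $w_t$ by a strategy $\gamma\in\Gamma$. Let $\mathcal F_t$ denote the history up to $x_t$. The following assumption is in force throughout.

**Assumption 1.** *The set $\mathbb U$ is nonempty and compact. The ambiguity set $\mathbb D$ is a nonempty set of Borel probability measures supported in a common compact set.*

The set $\mathbb U$ need not be convex or contain the origin. For $q\ge1$, the value function with horizon $T$ and initial state $x_0=\boldsymbol x$ is
$$v_T(\boldsymbol x):=\inf_{\pi\in\Pi}\sup_{\gamma\in\Gamma}\mathbb E^{\pi,\gamma}\sum_{t=0}^{T-1}|x_t|^q. \tag{2}$$

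**Definition 1.** *The system is* distributionally robustly stabilizable *if* $\sup_{\boldsymbol x}\limsup_{T\to\infty}v_T(\boldsymbol x)/T<\infty$.

Two compact sets derived from $\mathbb D$ will matter. The *mean set* $\mathbb M$ is the closed convex hull of the means of the measures in $\mathbb D$. The *support set* $\mathbb W$ is the closure of the union of their supports.

### B. Ambiguity with Confidence Sets

Our main example is
$$\mathbb D=\{\mu \mid \mu(\mathcal C^i)\in[\underline{\mathbf p}^i,\overline{\mathbf p}^i],\ i=1,\dots,N\}. \tag{3}$$
The next assumption is needed only for Proposition 1, Theorem 3 and the examples. It uses nesting in the strict sense of [2].

**Assumption 2.** *The set $\mathbb D$ has the form (3), with nonempty compact convex sets $\mathcal C^i\subset\mathcal C^N$ and $\underline{\mathbf p}^N=\overline{\mathbf p}^N=1$. For any two of these sets, either they are disjoint or one lies in the interior of the other.*

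Inclusion orders the confidence sets as a tree with root $N$. Let $\operatorname{ch}(i)$ be the set of children of $i$. Starting from the leaves, define
$$\mathbf a^i:=\max\Big\{\underline{\mathbf p}^i,\sum_{i'\in\operatorname{ch}(i)}\mathbf a^{i'}\Big\},\qquad \alpha^i:=\mathbf a^i-\sum_{i'\in\operatorname{ch}(i)}\mathbf a^{i'}\ge0.$$

**Proposition 1.** *Under Assumption 2,*
$$h_{\mathbb M}=\sum_i\alpha^ih_{\mathcal C^i},\qquad h_{\mathbb W}=\max_{i:\,\alpha^i>0}h_{\mathcal C^i}. \tag{4}$$
*For each $z$, there is $\mu_z\in\mathbb D$ under which $z^\top w$ has mean $h_{\mathbb M}(z)$. If $0<\alpha^N<1$, its variance under $\mu_z$ is at least $c|z|^2$.*

*Proof.* By induction from the leaves, $\mu(\mathcal C^i)\ge\mathbf a^i$ for every $\mu\in\mathbb D$. Hence $\mathbf a^i\le\overline{\mathbf p}^i$ and $\mathbf a^N=1$. Put $h_i=h_{\mathcal C^i}(z)$ and let $i^+$ be the parent of $i$. On $\mathcal C^N$,
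$$z^\top w\le h_N-\sum_{i\ne N}(h_{i^+}-h_i)\mathbf 1_{\mathcal C^i}(w).$$
Integration bounds the mean by $h_N-\sum_{i\neq N}(h_{i^+}-h_i)\mathbf a^i=\sum_i\alpha^ih_i$.

Conversely, let $\mu_z$ put mass $\alpha^i$ at a boundary point of $\mathcal C^i$ that maximizes $z^\top w$. This point belongs only to $\mathcal C^i$ and its ancestors. Thus $\mu_z(\mathcal C^i)=\mathbf a^i$, so $\mu_z\in\mathbb D$ and the bound is attained. The variance claim follows because $h_N-h_i\ge c|z|$ for $i\ne N$.

If $\mu(\mathcal C^i)=\mathbf a^i$ and $\alpha^i=0$, then all the mass of $\mathcal C^i$ lies in its children, and each child $i'$ has mass $\mathbf a^{i'}$. Descending from the root shows that every $\mu\in\mathbb D$ is supported in the union of the sets with $\alpha^i>0$. Together with $\mu_z$, this gives the formula for $h_{\mathbb W}$. □

### C. Stability Margins

For $j\ge1$, let $\mathcal E_j$ be the space of real vectors in
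$$\bigoplus_{|\lambda|=1}\ker(A^\top-\lambda I)\cap\operatorname{ran}(A^\top-\lambda I)^{j-1}.$$
It is generated by the left eigenvectors of the unit-circle Jordan blocks of size at least $j$. If $k$ is the largest such size, then $\mathcal E_1\supset\dots\supset\mathcal E_{k+1}=\{0\}$. Let $S$ be the inverse of $A^\top$ on $\mathcal E_1$. The sequences $S^t\xi$, $\xi\in\mathcal E_1$, are the undamped adjoint oscillations.

For $K\in\{\mathbb M,\mathbb W\}$ and $\xi\in\mathcal E_1$, define
$$\phi_K(\xi):=h_{\mathbb U}(-B^\top\xi)-h_K(G^\top\xi),\qquad \bar\phi_K(\xi):=\lim_{L\to\infty}\frac1L\sum_{s=1}^L\phi_K(S^s\xi). \tag{5}$$
The powers of $S$ are equidistributed in their closure, which is a compact group. The limit is therefore a Haar average, and $\bar\phi_K(S\xi)=\bar\phi_K(\xi)$. The averages are positively homogeneous and have a common Lipschitz constant, so the convergence is uniform on the unit sphere.

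**Definition 2.** *The $j$th* margin *against $K$ is*
$$\delta_j(K):=\min\{\bar\phi_K(\xi)\mid\xi\in\mathcal E_j,\ |\xi|=1\}, \tag{6}$$
*with $\delta_j(K):=+\infty$ if $\mathcal E_j=\{0\}$.*

The margins are nondecreasing in $j$, and $\delta_j(\mathbb W)\le\delta_j(\mathbb M)$. A change of state coordinates preserves their signs and changes their magnitudes by bounded factors.

## III. Exact Threshold and Universal Feedback

### A. Construction of the Feedback

Suppose that $\operatorname{spr}(A)\le1$. A Jordan block with eigenvalue $\lambda\ne0$ is similar to $\lambda(I+J)$, where $J$ is the lower shift matrix. Grouping blocks by size, we obtain real coordinates $x=(x^0,x^1,\dots,x^k)$ in which
$$A=\operatorname{diag}(A_0,\dots,A_k),\qquad \operatorname{spr}(A_0)<1,\qquad A_i=(I+J_i)\otimes S_i\quad(i\ge1). \tag{7}$$
Here $J_i$ is the $i\times i$ lower shift and $S_i$ is orthogonal. We use these coordinates from now on and omit sizes that do not occur.

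A vector in block $i\ge1$ has the form $z=(z_1,\dots,z_i)$, and $(A_iz)_s=S_i(z_s+z_{s-1})$ with $z_0=0$. We call $z_1$ its *head*. The space $\mathcal E_j$ consists of the vectors supported on the heads of the blocks $i\ge j$. The map $S$ acts on the $i$th head as $S_i$.

Let $P_i$ be the inverse of the positive definite matrix
$$Q_i:=\int_0^\infty e^{-\tau}b(\tau)b(\tau)^\top d\tau,\qquad b(\tau):=\Big(\frac{(-\tau)^{s-1}}{(s-1)!}\Big)_{s=1}^i.$$
Explicitly, $(Q_i)_{rs}=(-1)^{r+s}\binom{r+s-2}{r-1}$. An $i\times i$ matrix acts on block $i$ through its Kronecker product with the identity.

For $\rho\ge1$, let $\kappa(\rho)$ be either $1+\log\rho$ or a constant $\kappa_0\ge1$. Put
$$\theta:=\rho\kappa(\rho),\qquad D_\rho:=\rho\operatorname{diag}(1,\theta,\dots,\theta^{i-1}).$$
We measure the size of a vector in block $i$ by
$$\rho_i(z):=\min\{\rho\ge1\mid(D_\rho^{-1}z)^\top P_i(D_\rho^{-1}z)\le1\}. \tag{8}$$
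We will see that $\rho_i$ is smooth where it exceeds one. There, let $g_i(z)$ be its gradient with respect to the head $z_1$. Elsewhere, set $g_i(z)=0$.

Let $\xi(x)\in\mathcal E_1$ be the vector whose $i$th head is $2i\,\rho_i(x^i)^{2i-1}g_i(x^i)$. This is the gradient, with respect to the heads, of $\sum_i\rho_i(x^i)^{2i}$. The feedback is
$$u_t\in\operatorname*{arg\,min}_{u\in\mathbb U}\ (S\xi(x_t))^\top Bu, \tag{9}$$
with ties broken lexicographically. We call it the *universal feedback* when $\kappa(\rho)=1+\log\rho$, and a *tuned feedback* when $\kappa\equiv\kappa_0$. The universal feedback depends only on $A$, $B$ and $\mathbb U$.

### B. Main Results

**Theorem 1.** *Under Assumption 1, the following are equivalent:*

- (i) *The system is distributionally robustly stabilizable.*
- (ii) $\operatorname{spr}(A)\le1$ *and* $\delta_1(\mathbb M)>0$.
- (iii) $\operatorname{spr}(A)\le1$, *and under the universal feedback, for every $q\ge1$,*
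$$\sup_{\boldsymbol x}\limsup_{t\to\infty}\sup_{\gamma\in\Gamma}\mathbb E|x_t|^q<\infty.$$

Thus stabilizability depends on the ambiguity set only through its mean set. The disturbance may overpower the input at individual stages, even in mean. The remaining margins govern growth rates and tails. For a given policy and initial state, write
$$\operatorname{Tail}(r):=\limsup_{t\to\infty}\sup_{\gamma\in\Gamma}\mathbb P(|x_t|>r).$$

**Theorem 2.** *Suppose that Assumption 1 holds and $\operatorname{spr}(A)=1$. Fix an initial state and $1\le j\le k$. The following bounds hold for all large $t$, $T$ and $r$.*

- (i) *If $\delta_{j+1}(\mathbb M)>0$, the universal feedback gives $\sup_\gamma\mathbb E|x_t|^q\le Ct^{jq}$. Hence $v_T\le CT^{1+jq}$.*
- (ii) *If $\delta_j(\mathbb M)<0$, then $v_T\ge cT^{1+jq}$.*
- (iii) *If $\delta_1(\mathbb M)>0$ and $\delta_{j+1}(\mathbb W)>0$, the universal feedback gives*
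$$\operatorname{Tail}(r)\le\exp\big(-c\,(r/\log^{k-1}r)^{1/j}\big).$$
*A tuned feedback with sufficiently large $\kappa_0$ gives $\operatorname{Tail}(r)\le\exp(-cr^{1/j})$.*
- (iv) *If $\delta_j(\mathbb W)<0$, every policy has $\operatorname{Tail}(r)\ge\exp(-Cr^{1/j})$.*
- (v) *If $\delta_1(\mathbb W)>0$, the universal feedback gives $\limsup_t|x_t|\le C$ almost surely, with $C$ independent of $\gamma$ and the initial state.*

The margins are nondecreasing and $\delta_{k+1}=+\infty$. If none is zero, the index at which they change sign therefore gives matching upper and lower exponents. Parts (iii) and (iv) describe which long-run risk constraints can be met, a direction raised in [1].

The last theorem describes the transition itself.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $0<\alpha^N<1$, $\operatorname{spr}(A)=1$, and $(A,G)$ is stabilizable. Suppose also that the unit-circle eigenvalues are roots of unity whose Jordan blocks all have size $k$. Fix $A,B,G,\mathbb D,q,\boldsymbol x$, let $\mathbb U$ range over the nonempty compact subsets of a fixed ball, and write $\delta=\delta_1(\mathbb M)$. Uniformly for small $|\delta|$ and large $T$,*
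$$\Big(\frac{v_T(\boldsymbol x)}T\Big)^{1/q}\asymp
\begin{cases}
\delta^{-(2k-1)}, & \delta\ge T^{-1/2},\\
T^{k-1/2}, & |\delta|\le T^{-1/2},\\
|\delta|\,T^k, & \delta\le-T^{-1/2}.
\end{cases}$$

All our lower bounds use independent disturbances whose distributions are fixed in advance, although they may vary with time. The bounds remain valid if the controller knows the future disturbances. In particular, the three theorems also hold when Player II is restricted to independent disturbances.

## IV. Drift Analysis of the Feedback

If $\operatorname{spr}(A)<1$, Theorem 1 is immediate, so let $k\ge1$. Under every policy, $|x_t^0|\le C+o(1)$, with $C$ independent of the initial state. It remains to control the other blocks.

### A. A Single Block

**Lemma 1.** *There are constants $c_0,C_0>0$, depending only on $k$, and functions $\psi_i$ satisfying*
$$|g_i|,|\psi_i|\le C_0,\qquad \psi_i\le C_0|g_i|-c_0,\qquad |z|\le C_0\,\rho_i^i\,\kappa(\rho_i)^{i-1}, \tag{10}$$
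*such that, for $z^+=A_iz+d$ with $|d|\le\bar d$,*
$$\rho_i(z^+)=\rho_i+(S_ig_i)^\top d_1+\frac{\psi_i}{\kappa(\rho_i)}+O(1/\rho_i), \tag{11}$$
$$g_i(z^+)=S_ig_i+O(1/\rho_i). \tag{12}$$
*Functions without arguments are evaluated at $z$. The implied constants depend only on $k$ and $\bar d$, and not on $\kappa$.*

*Proof.* Drop the index $i$, and let $\Lambda=\operatorname{diag}(0,\dots,i-1)$. Then $\rho\,\partial_\rho D_\rho=HD_\rho$, where
$$H:=I+\eta\Lambda,\qquad \eta:=1+\rho\kappa'/\kappa\in[1,2],\qquad |\eta'|\le1/\rho.$$
Since $Jb=-b'$ and $\Lambda b=\tau b'$, integration by parts gives
$$JQ+QJ^\top=e_1e_1^\top-Q,\qquad HQ+QH=\int_0^\infty(2-\eta+\eta\tau)e^{-\tau}bb^\top d\tau. \tag{13}$$
The last matrix dominates $\int_0^\infty\tau e^{-\tau}bb^\top d\tau\succ0$. Hence $PH+HP$ is positive definite, uniformly in $\eta$.

Put $y=D_\rho^{-1}z$ and $\omega=y^\top PHy$. For $z\neq0$, the function $\rho\mapsto y^\top Py$ has derivative $-2\omega/\rho<0$ and tends to zero. By the implicit function theorem, $\rho(z)$ is smooth where it exceeds one. There $y^\top Py=1$, $\omega\asymp1$, and
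$$\nabla\rho=\rho D_\rho^{-1}Py/\omega,\qquad g=(Py)_1/\omega.$$
The components of $\nabla\rho$ outside the head are $O(1/\theta)=O(1/\rho)$. Using $D_\rho^{-1}Jz=Jy/\theta$ and the first identity in (13), we obtain
$$\nabla\rho^\top Jz=\frac{\psi}{\kappa(\rho)},\qquad \psi:=\frac{|(Py)_1|^2-1}{2\omega}.$$
Set $\psi=-c_0$ where $\rho=1$. Since $|y|=O(1)$, the bounds (10) follow.

The map $I\otimes S_i$ preserves $\rho$ and multiplies $g$ by $S_i$. Moreover,
$$z^+=(I\otimes S_i)(z+\Delta),\qquad \Delta:=Jz+(I\otimes S_i^\top)d.$$
It therefore suffices to expand $\rho$ and $g$ along $z+\tau\Delta$, $0\le\tau\le1$.

Let $\bar\rho=\rho(z)$ be large, and put $v=\rho D_\rho^{-1}\Delta$ along the segment. Initially $v=O(1)$. This bound persists while $\rho\in[\bar\rho/2,2\bar\rho]$, because $\theta$ then changes by a factor of at most four. With dots denoting derivatives in $\tau$, we have $\dot\rho=(Py)^\top v/\omega=O(1)$. Thus $\rho$ stays in this interval on the whole segment. Furthermore,
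$$\dot y=(v-\dot\rho Hy)/\rho,\qquad \dot v=-\eta\dot\rho\,\Lambda v/\rho,\qquad \dot\eta=\eta'\dot\rho$$
are all $O(1/\bar\rho)$. Hence $g$ and $\dot\rho$ vary by $O(1/\bar\rho)$ along the segment, which proves (11) and (12).

If $\bar\rho$ is bounded, then $|D_\rho^{-1}(z+\Delta)|\le C\bar\rho/\rho$ for $\rho\ge\bar\rho$. Thus $\rho(z^+)$ is bounded too, and both expansions hold after enlarging the implied constants. □

In particular, each $\rho_i$ has bounded increments along (1). Equation (11) also explains the design. Where $g_i$ is small, the free dynamics reduce $\rho_i$. Elsewhere they increase it by at most $C_0|g_i|/\kappa$, and any positive margin outweighs this once $\kappa$ is large.

### B. Averaging over Several Stages

For $0\le j\le k$, let $\xi_j$ be the orthogonal projection of $\xi(x)$ onto $\mathcal E_{j+1}$, and define
$$V_j:=\sum_{i>j}\rho_i^{2i},\qquad \Omega_j:=\sum_{i>j}\frac{\rho_i^{2i-1}}{\kappa(\rho_i)},\qquad \sigma_j:=|\xi_j|+\Omega_j,\qquad \beta_j:=1+\sum_{1\le i\le j}\rho_i^{2i-1}.$$
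For $j<k$, we have $V_j\ge1$ and $c\le\sigma_j\le CV_j^{1-1/(2k)}$. Also, $\sigma_j\to\infty$ as $V_j\to\infty$. The quantity $\beta_j$ measures the interference from the shorter blocks.

**Lemma 2.** *Let $0\le j<k$, $K\in\{\mathbb M,\mathbb W\}$ and $\delta:=\delta_{j+1}(K)>0$. Use the universal feedback, or a tuned feedback with $\kappa_0\ge4kC_0/\delta$. For each sufficiently large $L$, the increment $\Delta V_j:=V_j(x_{t+L})-V_j(x_t)$ satisfies $|\Delta V_j|\le C\sigma_j(x_t)$ and*
$$\Delta V_j\le-c\,\sigma_j(x_t)+C\beta_j(x_t). \tag{14}$$
*Inequality (14) holds almost surely if $K=\mathbb W$, and in conditional expectation given $\mathcal F_t$ if $K=\mathbb M$. The constants do not depend on $t$, $x_0$ or $\gamma$.*

*Proof.* Take $L$ so large that
$$\sum_{s=1}^L\phi_K(S^s\xi)\ge\frac{L\delta}2|\xi|\qquad\forall\xi\in\mathcal E_{j+1}. \tag{15}$$
Let $e=\sum_{i>j}\rho_i^{2i-2}$. Since $\kappa(\rho)/\rho\to0$, for each $\epsilon>0$ we have $e\le\epsilon\Omega_j+C_\epsilon$. Lemma 1 gives, over one stage,
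$$V_j(x^+)-V_j(x)=(S\xi_j)^\top(Bu+Gw)+\sum_{i>j}\frac{2i\rho_i^{2i-1}\psi_i}{\kappa(\rho_i)}+O(e), \tag{16}$$
and $\xi_j(x^+)=S\xi_j(x)+O(e)$.

Over $L$ stages, each $\rho_i$ changes by $O(1)$. Hence $e$ and $\beta_j$ change by bounded factors, $\Omega_j$ changes by $O(e)$, and $\xi_j(x_{t+s})=S^s\xi_j(x_t)+O(e)$ for $s\le L$. Summing (16) gives $|\Delta V_j|\le C\sigma_j$.

For each $i$, either $\kappa(\rho_i)\ge4kC_0/\delta$ or $\rho_i$ is bounded. By (10), the sum in (16) is therefore at most $\frac\delta4|\xi_j|-c_0\Omega_j+O(1)$. Since $\xi(x)=\xi_j+O(\beta_j)$, the feedback (9) satisfies
$$(S\xi_j)^\top Bu\le-h_{\mathbb U}(-B^\top S\xi_j)+O(\beta_j).$$
Summing (16) again, with all state functions now evaluated at $x_t$, yields
$$\begin{aligned}
\Delta V_j\le{}&\sum_{s=1}^L\Big[(S^s\xi_j)^\top Gw_{t+s-1}-h_{\mathbb U}(-B^\top S^s\xi_j)\Big]\\
&+\frac{L\delta}4|\xi_j|-Lc_0\Omega_j+O(e+\beta_j).
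\end{aligned}$$
Each bracket is at most $-\phi_{\mathbb W}(S^s\xi_j)$ almost surely. Because $\xi_j$ is $\mathcal F_t$-measurable, its conditional expectation is at most $-\phi_{\mathbb M}(S^s\xi_j)$. Applying (15) and absorbing $e$ proves (14). □

### C. From Drift to Moments

The next lemma uses exponential drift and last-exit arguments in the manner of [19], [20]. We include a proof because our drift is not geometric and the closed loop need not be Markov.

**Lemma 3.** *Let $X_s\ge1$ be adapted to a filtration $(\mathcal G_s)$. Let $0<a<1$ and $\Phi_\epsilon(X):=\exp(\epsilon X^a)$.*

- (i) *Suppose that, on an event in $\mathcal G_s$, either $X_{s+1}\le X_s-1$ almost surely, or there is a $\mathcal G_s$-measurable $\sigma$ with*
$$|X_{s+1}-X_s|\le C\sigma,\qquad \mathbb E[X_{s+1}-X_s\mid\mathcal G_s]\le-c\sigma,\qquad c\le\sigma\le CX_s^{1-a}.$$
*Then there are $c_1,\epsilon_0>0$, depending only on $a,c,C$, such that on this event*
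$$\mathbb E[\Phi_\epsilon(X_{s+1})\mid\mathcal G_s]\le(1-c_1\epsilon/X_s)\,\Phi_\epsilon(X_s),\qquad 0<\epsilon\le\epsilon_0. \tag{17}$$
- (ii) *Suppose that (17) holds on $\{X_s>R\}$, that $X_{s+1}\le R'$ on $\{X_s\le R\}$, and that $X_0\le\bar X$. For $\epsilon=\epsilon_0/2$,*
$$\mathbb E\Phi_\epsilon(X_s)\le C'\big(1+\Phi_{2\epsilon}(\bar X)(s+1)^{-2}\big),$$
*where $C'$ depends only on $a,c_1,\epsilon_0,R,R'$.*

*Proof.* (i) By concavity, $X_{s+1}^a\le X_s^a+Y$, where $Y:=aX_s^{a-1}(X_{s+1}-X_s)$. In the first case, $Y\le-a/X_s$, which suffices. In the second, put $\bar\sigma=a\sigma X_s^{a-1}$, so that $ac/X_s\le\bar\sigma\le C$. For small $\epsilon$,
$$\mathbb E[e^{\epsilon Y}\mid\mathcal G_s]\le1-\epsilon c\bar\sigma+\epsilon^2C^2\bar\sigma^2\le1-\epsilon c\bar\sigma/2.$$

(ii) Fix $s_0$ and an event $F\in\mathcal G_{s_0}$ on which $\Phi_{2\epsilon}(X_{s_0})\le\bar\Phi$. Define
$$F_r:=F\cap\{X_{s_0},\dots,X_{s_0+r}>R\},\qquad b_r:=\mathbb E[\Phi_\epsilon(X_{s_0+r});F_r].$$
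By (17), $\mathbb E[\Phi_{2\epsilon}(X_{s_0+r});F_r]\le\bar\Phi$. Since $X^2\Phi_\epsilon(X)\le C\Phi_{2\epsilon}(X)$, Hölder's inequality gives
$$b_r\le\mathbb E\big[\Phi_\epsilon(X_{s_0+r})/X_{s_0+r};F_r\big]^{2/3}(C\bar\Phi)^{1/3}.$$
Using (17) again, we get $b_{r+1}\le b_r-c\,b_r^{3/2}\bar\Phi^{-1/2}$. Thus $b_r^{-1/2}$ increases by at least $c\bar\Phi^{-1/2}/2$ at each step. Since $b_0\le\bar\Phi$, it follows that $b_r\le C\bar\Phi(r+1)^{-2}$.

Now split $\{X_s>R\}$ according to the last time $s_0-1<s$ at which $X\le R$. Apply the estimate with $F=\{X_{s_0-1}\le R\}$ and $\bar\Phi=\Phi_{2\epsilon}(R')$, and sum over $s_0$. If there is no such time, use $s_0=0$ and $\bar\Phi=\Phi_{2\epsilon}(\bar X)$. The event $\{X_s\le R\}$ contributes at most $\Phi_\epsilon(R)$. □

Below, these lemmas are applied along each residue class of $t$ modulo $L$.

*Proof of Theorem 2(iii) and (v).* Under the hypothesis of (v), Lemma 2 with $j=0$ shows that $V_0$ decreases by at least one in $L$ stages whenever it exceeds some $R$. From $\{V_0\le R\}$, it cannot exceed some $R'$ in $L$ stages. This proves (v).

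For (iii), Lemma 2 for $V_0$ and $K=\mathbb M$ gives $\mathbb E[\Delta V_0\mid\mathcal F_t]\le-c\sigma_0$ whenever $V_0>R$, for a suitable $R$. If $j<k$, Lemma 2 for $V_j$ and $K=\mathbb W$, together with $|\Delta(V_0-V_j)|\le C\beta_j$, also gives
$$\Delta V_0\le-c\sigma_j+C\beta_j\quad\text{almost surely}.$$
Choose $C_1$ so that the right-hand side is at most $-1$ when $\sigma_j>C_1\beta_j$. When instead $\sigma_j\le C_1\beta_j$, which is always the case for $j=k$, we have
$$\sigma_0\le C\beta_j\le CV_0^{1-1/(2j)}.$$
In either case, Lemma 3(i) applies to $V_0$ on $\{V_0>R\}$ with $a=1/(2j)$. By Lemma 3(ii),
$$\limsup_{t\to\infty}\sup_\gamma\mathbb E\exp\big(\epsilon V_0(x_t)^{1/(2j)}\big)\le C, \tag{18}$$
where $C$ is independent of the initial state. By (10), $|x^i|\le CV_0^{1/2}\kappa(V_0)^{k-1}$ for $i\ge1$. For large $t$ and $r$, the event $|x_t|>r$ therefore implies $V_0^{1/2}\ge cr/\kappa(r)^{k-1}$. Markov's inequality proves both bounds in (iii). □

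*Proof of Theorem 2(i).* Under any policy, (7) gives $|x_T^i|=O(T^i)$. This settles the blocks $i\le j$, so assume $j<k$.

Fix a large $T$. The increments of $\rho_i$ are bounded, so $\beta_j(x_t)\le CT^{2j-1}$ for $t\le T$. Put $R=T^{2j-1/(j+1)}$. If $V_j>R$, then some $i>j$ satisfies
$$\rho_i^{2i-1}\ge cR^{1-1/(2j+2)}=c\,T^{2j-1+1/(2(j+1)^2)}.$$
Since $\kappa$ is logarithmic, $\sigma_j$ then dominates $\beta_j$ in (14). Hence $\mathbb E[\Delta V_j\mid\mathcal F_t]\le-c\sigma_j$ on $\{V_j>R\}$.

Let $Z=V_j^{1/(2k)}$. By concavity and Lemma 2, $Z$ increases by at most a constant in $L$ stages. By Lemma 3(i), $e^{\epsilon Z}$ has nonpositive conditional drift on $\{V_j>R\}$. Therefore
$$\mathbb Ee^{\epsilon Z(x_T)}\le CT\exp(\epsilon R^{1/(2k)}).$$
Because $\log T=o(R^{1/(2k)})$, it follows that $\mathbb EV_j(x_T)^a=O(R^a)$ for each $a>0$, uniformly in $\gamma$. Choose $\eta>0$ such that $R^{1/2+\eta}\le T^j$. By (10), $|x^i|\le CV_j^{1/2+\eta}$ for $i>j$, and the claim follows. □

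## V. Lower Bounds and the Critical Window

### A. A Resonant Strategy for Player II

Player II will push along one adjoint oscillation. The following pathwise inequalities show that the controller cannot hide the effect.

**Lemma 4.** *Let $\operatorname{spr}(A)=1$, let $\xi\in\mathcal E_j$ be a unit vector, and let $K\in\{\mathbb M,\mathbb W\}$. Put*
$$z_t:=G^\top S^{t+1}\xi,\qquad \chi_t:=z_t^\top w_t-h_K(z_t),\qquad f_t:=\chi_t-\phi_K(S^{t+1}\xi).$$
*For all inputs in $\mathbb U$, all disturbances in $\mathbb W$, and all integers $t\ge0$, $\nu\ge1$,*
$$|x_t|\ge\xi^\top x_0+\sum_{s<t}f_s, \tag{19}$$
$$2^j\max_{0\le a\le j}|x_{t+a\nu}|\ge\sum_{r_1,\dots,r_j=0}^{\nu-1}f_{t+r_1+\dots+r_j}-C\nu^{j-1}. \tag{20}$$

*Proof.* Let $\xi^i$ be the heads of $\xi$, and let $x^i_{t,s}$ be the $s$th component of $x^i_t$. For $1\le s\le j$, set $\zeta_t^s:=\sum_{i\ge j}(S_i^t\xi^i)^\top x^i_{t,s}$. Then $|\zeta^s_t|\le|x_t|$, and (7) gives
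$$\zeta^1_{t+1}-\zeta^1_t=(S^{t+1}\xi)^\top(Bu_t+Gw_t)\ge f_t,\qquad \zeta^s_{t+1}-\zeta^s_t=\zeta_t^{s-1}+O(1)\quad(s\ge2).$$
The first relation proves (19). Write $\Delta_\nu\zeta_t=\zeta_{t+\nu}-\zeta_t$. The second relation gives
$$\Delta_\nu^s\zeta^s_t=\sum_{r=0}^{\nu-1}\Delta_\nu^{s-1}\zeta^{s-1}_{t+r}+O(\nu).$$
By induction, $\Delta_\nu^j\zeta_t^j$ is at least the right-hand side of (20). Its binomial expansion shows that it is at most the left-hand side. □

*Proof of Theorem 2(ii) and (iv).* Take $K=\mathbb M$ for (ii) and $K=\mathbb W$ for (iv). Choose a unit vector $\xi\in\mathcal E_j$ with $\bar\phi_K(\xi)=-3\epsilon<0$. For large $\nu$, any $\nu$ consecutive terms $-\phi_K(S^s\xi)$ have sum at least $2\epsilon\nu$.

For (ii), choose independent $w_t\sim\mu_t\in\mathbb D$ with $\mathbb E\chi_t\ge-\epsilon$. Taking expectations in (20) gives $\sum_{a=0}^j\mathbb E|x_{t+a\nu}|\ge c\nu^j$. Set $\nu=\lfloor T/(j+1)\rfloor$ and sum over $t<\nu$ to obtain $\sum_{t<T}\mathbb E|x_t|\ge cT^{j+1}$. Jensen's inequality proves (ii).

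For (iv), cover $\mathbb W$ by finitely many small open balls centered in $\mathbb W$. Each ball has positive mass under some member of $\mathbb D$. At stage $t$, use the member associated with a ball that contains a maximizer of $z_t^\top w$ over $\mathbb W$. This gives independent disturbances with $\mathbb P(\chi_t\ge-\epsilon)\ge p_0$ for a fixed $p_0>0$. By (20), for every $t$,
$$\mathbb P\Big(\max_{0\le a\le j}|x_{t+a\nu}|\ge c\nu^j\Big)\ge p_0^{j\nu}.$$
Taking $\nu=\lceil Cr^{1/j}\rceil$ and using a union bound proves (iv). □

*Proof of Theorem 1.* If (ii) holds, then (18) holds with $j=k$, and (iii) follows from (10). Clearly (iii) implies (i). Suppose now that (ii) fails.

If $A$ has an eigenvalue $\lambda$ with $|\lambda|>1$, let $y$ be a corresponding left eigenvector. Then $|y^*x_{t+1}|\ge|\lambda||y^*x_t|-C$. For suitable initial states, the state grows exponentially under every policy, so (i) fails.

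Otherwise, some unit vector $\xi^0\in\mathcal E_1$ has $\bar\phi_{\mathbb M}(\xi^0)\le0$. We claim that the closure of its orbit contains a point $\xi$ such that
$$\sum_{s=1}^t\phi_{\mathbb M}(S^s\xi)\le0\qquad\forall t\ge1.$$
This is a standard compactness argument (cf. [21]). If the claim failed, there would be $t_0$ and $\epsilon>0$ such that every point of the orbit closure has a partial sum of length at most $t_0$ exceeding $\epsilon$. Concatenating such sums would give $\bar\phi_{\mathbb M}(\xi^0)\ge\epsilon/t_0$, a contradiction.

For this $\xi$, choose independent disturbances with $\mathbb E\chi_t\ge-2^{-t-1}$. By (19), every policy has $\mathbb E|x_t|\ge\xi^\top\boldsymbol x-1$ for all $t$. The right-hand side is unbounded in $\boldsymbol x$, so (i) fails. □

### B. Behavior near the Threshold

*Proof of Theorem 3.* Fix $L$ with $S^L=I$. All constants below are independent of $\mathbb U$, $T$ and $\kappa_0$.

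*Upper bound.* Only the block $i=k$ is present on the unit circle. Write $\rho=\rho_k$, and regard $g=g_k$ as a vector in $\mathcal E_1$. Use a tuned feedback, which minimizes $(Sg)^\top Bu$. By periodicity, $\sum_{s=1}^L\phi_{\mathbb M}(S^sg)\ge L\delta|g|$. Summing (11) and using (12), we find that the $L$-stage increment $\Delta\rho$ is bounded and satisfies
$$\mathbb E[\Delta\rho\mid\mathcal F_t]\le L\Big(-\delta|g|+\frac{C_0|g|-c_0}{\kappa_0}\Big)+\frac C\rho. \tag{21}$$
Also, $\rho(x_t)=O(1)$ for $t<L$. Put $a=kq\ge1$. By (10), $|x^k|^q\le C\rho^a\kappa_0^{(k-1)q}$.

If $\delta\ge T^{-1/2}$, take $\kappa_0=C_0/\delta$. Taylor's formula and (21) give
$$\mathbb E[\Delta(\rho^{a+1})\mid\mathcal F_t]\le-c\delta\rho^a+C\rho^{a-1}\le-\tfrac c2\delta\rho^a+C\delta^{1-a}.$$
Summation yields $\sum_{t<T}\mathbb E\rho(x_t)^a\le CT\delta^{-a}$. Hence $v_T\le CT\delta^{-(2k-1)q}$.

If $\delta<T^{-1/2}$, put $\epsilon=\max\{T^{-1/2},|\delta|\}$ and $\kappa_0=1/\epsilon$. Since $(\epsilon T)^2\ge T$, Young's inequality gives
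$$\mathbb E[\Delta(\rho^{a+1})\mid\mathcal F_t]\le C\epsilon\rho^a+C\rho^{a-1}\le\frac CT\big(\rho^{a+1}+(\epsilon T)^{a+1}\big).$$
By iteration, $\mathbb E\rho(x_t)^{a+1}\le C(\epsilon T)^{a+1}$ for $t\le T$. Hence $v_T\le CT(\epsilon T^k)^q$.

*Lower bound.* Choose a unit vector $\xi\in\mathcal E_1=\mathcal E_k$ with $\bar\phi_{\mathbb M}(\xi)=\delta$, and apply Lemma 4 with $K=\mathbb M$. The sequence $z_t$ has period $L$. Stabilizability of $(A,G)$ implies that it does not vanish identically for any unit $\xi$. By compactness, $\max_t|z_t|\ge c$.

Take independent $w_t\sim\mu_{z_t}$, as in Proposition 1. The variables $\chi_t$ are bounded and centered. On at least one residue class modulo $L$, their variance is at least $c$. For $\nu$ divisible by $L$, inequality (20) reads
$$2^k\max_{0\le a\le k}|x_{t+a\nu}|\ge Y-\delta\nu^k-C\nu^{k-1},\qquad Y:=\sum_{s<k\nu}n_s\chi_{t+s}, \tag{22}$$
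where $n_s\le\nu^{k-1}$ counts the representations $s=r_1+\dots+r_k$.

Each residue class has total weight $\nu^k/L$. The Cauchy–Schwarz inequality therefore gives $\mathbb EY^2\ge c\nu^{2k-1}$. Independence gives $\mathbb EY^4\le C(\sum_s n_s^2)^2\le C\nu^{4k-2}$. By Hölder's inequality,
$$\mathbb EY_+=\tfrac12\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{2(\mathbb EY^4)^{1/2}}\ge c\nu^{k-1/2}.$$

Let $\tau=\min\{T,\delta^{-2}\}$ if $\delta>0$, and $\tau=T$ otherwise. Let $\nu$ be the largest multiple of $L$ not exceeding $c'\tau$, where $c'\le1/(2k)$ is a small constant. If $\delta>0$, then $\delta\nu^k\le\sqrt{c'}\,\nu^{k-1/2}$ is at most half of $\mathbb EY_+$. If $\delta\le0$, then $\mathbb E(Y-\delta\nu^k)_+\ge\max\{\mathbb EY_+,|\delta|\nu^k\}$. Since $\tau$ is large, taking positive parts in (22) gives, in both cases,
$$\sum_{a=0}^k\mathbb E|x_{t+a\nu}|\ge c\big(\tau^{k-1/2}+(-\delta)_+T^k\big).$$
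Summing over $t<T/2$ and applying Jensen's inequality completes the proof. □

## VI. Application to Inventory Control

The model in [1] is $x_{t+1}=x_t+u_t-w_t$ with $\mathbb U=[0,10]$. Suppose that its confidence sets are intervals $[\underline c^i,\overline c^i]$ satisfying Assumption 2. By (4) and Theorem 1, the inventory can be stabilized exactly when
$$0<\sum_i\alpha^i\underline c^i\qquad\text{and}\qquad\sum_i\alpha^i\overline c^i<10.$$

Next, suppose that demand drifts and production can be adjusted only gradually. Let $x_1$ be production minus demand, and let $x_2$ be the inventory level:
$$x_1^+=x_1+u-w,\qquad x_2^+=x_2+x_1,\qquad |u|\le1.$$
Assume only that the demand change satisfies $|w|\le3$ and $\mu([-\frac12,\frac12])\ge p$. Then $k=2$ and $\delta_1(\mathbb M)=\delta_2(\mathbb M)=\frac52(p-\frac45)$. The theorems give the following behavior.

| Confidence level | Optimal behavior |
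|---|---|
| $p<0.8$ | $v_T\asymp T^{1+2q}$ |
| $p=0.8$ | $v_T\asymp T^{1+3q/2}$ |
| $0.8<p<1$ | $v_T=O(T)$, with best tail $\exp(-\Theta(\sqrt r))$ |
| $p=1$ | The state is ultimately bounded |

At $p=0.8$, raising the adjustment limit to $1+\delta$ for small $\delta>0$ gives an optimal long-run cost per stage of order $\delta^{-3q}$. Outside a bounded set, the universal feedback switches between $u=\pm1$ on the curve
$$x_2=-2\sqrt2\,x_1|x_1|\big(1+\log(\sqrt2|x_1|)\big).$$
This one curve works for every $p>0.8$.

Finally, the threshold cannot be tested one eigenvalue at a time. Let stock circulate among $n$ stations, so that $A$ is a cyclic shift. Take $B=e_1$, $\mathbb U=[-1,1]$, $G=g\in\mathbb R^n$ and $\mathbb M=[-\bar w,\bar w]$. Then
$$n\bar\phi_{\mathbb M}(\xi)=\|\xi\|_1-\bar w\sum_{s=1}^n|g^\top A^s\xi|,$$
so the system is stabilizable exactly when $\bar w\|g\|_1<1$. Let $n$ be a power of two and let $g\in\{\pm1\}^n$ be a Rudin–Shapiro sequence, whose Fourier transform is bounded by $\sqrt{2n}$. On the real eigenspace of a single frequency, $\|\xi\|_1\ge\sqrt{n/2}\,|\xi|$, while the sum above is at most $\sqrt2\,n|\xi|$. Each mode alone can therefore be stabilized when $\bar w<1/(2\sqrt n)$, although the whole system requires $\bar w<1/n$.

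## VII. Conclusion and Future Work

For linear time-invariant systems with bounded inputs and ambiguity sets of bounded support, we have reduced global distributionally robust stabilizability to a spectral condition and the sign of one averaged margin. A single feedback reaches this threshold without distributional information. When the spectral radius is one and no margin vanishes, it also has the optimal growth and tail exponents.

The results concern orders and exponents, and they do not give optimal constants. Outside the setting of Theorem 3, the exact rates at a zero margin remain open. It would also be useful to describe the stabilizable initial states of exponentially unstable systems, and to construct the feedback without a Jordan basis.
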